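# A Short Proof of the Tight Ratio for Simultaneous Maximization of Symmetric Submodular Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Du, Li, Xiu and Xu proved that any $k$ nonnegative symmetric submodular functions on a finite set admit a random subset whose expected value is, for each function, at least $2^{k-1}/(2^k-1)$ times its maximum. They also proved that this ratio is optimal for every $k$. We give a self-contained proof in which each direction takes a few lines. For optimality, we split a complete graph into $k$ bipartite graphs and count its edges, so the bound holds already for unweighted MAX-CUT. For existence, we keep the original distribution and analyze it by summing one inequality. The same arguments give short proofs of their deterministic bounds and of their existence bound for asymmetric functions.

**Keywords** Multi-criteria · Symmetric submodular function · Simultaneous approximation · MAX-CUT

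## 1 Introduction

Let $X$ be a finite set. Write $\overline A=X\setminus A$, let $A\Delta B$ denote the symmetric difference, and put $[k]=\{1,\dots,k\}$. We call $f:2^X\to\mathbb R$ *submodular* when

$$f(A)+f(B)\ge f(A\cup B)+f(A\cap B)\qquad\text{for all }A,B\subseteq X,$$

and *symmetric* when $f(\overline A)=f(A)$ for all $A\subseteq X$. For nonnegative submodular functions $f_1,\dots,f_k$ on $X$, we study the problem

$$(P):\quad \max_{S\subseteq X}\ \{f_1(S),\dots,f_k(S)\}.$$

### 1.1 The Solution Concept

The $k$ criteria need not have a common maximizer. Following Stein and Wein [11] and Du, Li, Xiu and Xu [5], we compare each criterion with its own optimum $\mathrm{OPT}_j=\max_S f_j(S)$.

**Definition 1.1** Let $\alpha\in[0,1]$.

- (i) A set $S\subseteq X$ is an *$\alpha$-deterministic solution* of $(P)$ when $f_j(S)\ge\alpha\,\mathrm{OPT}_j$ for every $j\in[k]$.
- (ii) A random set $T\subseteq X$ is an *$\alpha$-randomized solution* of $(P)$ when $\mathbf E[f_j(T)]\ge\alpha\,\mathrm{OPT}_j$ for every $j\in[k]$.

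The main theorem of [5], stated there as Theorems 3.3 and 3.4, determines the largest ratio that randomized solutions can guarantee for $k$ symmetric criteria. It equals

$$\rho_k=\frac{2^{k-1}}{2^k-1}.$$

### 1.2 Our Contributions

We prove both directions of this theorem for every $k\ge1$. The whole proof consists of Sect. 2 and Theorems 3.3 and 3.4, and it relies on no cited result.

1. *Non-existence.* This is the longer half of the original proof, and it is where we simplify most. We choose $k$ unweighted graphs whose maximum cuts add up to $\binom{2^k}{2}$ by construction. None of the individual optima has to be computed.
2. *Existence.* The distribution and the use of symmetric differences are those of [5]. We shorten the analysis by retaining a term $f(\emptyset)$ that is discarded there. All sets can then be treated alike in a single sum.

**Table 1** Steps of the original proof and their replacements

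| Step in [5] | Here |
|---|---|
| Fractional weight vectors obtained by addition modulo 2 | Each edge is given to one criterion |
| Multiplicity counts (Fact 2.4, Claim 3.6) | Not needed |
| A cut value for each criterion, found by a binomial identity (Claim 3.5) | Not needed |
| Four-set inequality and its symmetric case (Lemmas 2.1, 2.2) | One line |
| Normalization, pairing and a leftover term (Theorem 3.3) | One sum |

We also recover the deterministic bounds of [5] and its randomized existence bound for asymmetric criteria. A directed version of our instance gives an asymmetric non-existence bound for all $k\ge2$, which is tight for $k=2$, for $k=3$ and in the limit $k\to\infty$.

### 1.3 Background and Applications

Cut functions of undirected graphs are the standard examples of symmetric submodular functions. For them, $(P)$ asks for one bipartition that is good under $k$ edge weightings, as when data are clustered under several distance measures [5]. A uniformly random set achieves half the optimum of any nonnegative symmetric submodular function in expectation, and a quarter without symmetry [6]. Thus $\rho_k-\frac12$ is the worst-case gain from adapting the distribution to $k$ given symmetric criteria.

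### 1.4 Prior and Related Results

The closest work is [5], which contains the only earlier proof of the theorem that we know. Besides its distribution, we take from it the graph $K_{2^k}$ and the bound $4^{k-1}$ on the size of its cuts. For two MAX-CUT criteria, the deterministic ratio $\frac12$ and the randomized upper bound $\frac23$ are due to Angel, Bampis and Gourvès [2]. So is the impossibility of a positive deterministic ratio for three criteria.

A second line of work concerns covering graphs by cuts. The covering of $K_{2^k}$ by $k$ bipartite graphs is classical; see Harary, Hsu and Miller [7], and Alon et al. [1] for the directed analogue. Šámal [10, Corollary 2.2] determined the fractional cut-covering number of complete graphs, which for $K_{2^k}$ equals $1/\rho_k$. That result treats every edge as a separate criterion. Our observation is that the classical covering compresses these $\binom{2^k}{2}$ criteria into $k$ without weakening the bound.

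A third line concerns cuts that are large in several graphs. Rautenbach and Szigeti split $K_5$ into two 5-cycles to obtain a deterministic obstruction (see [8]). The averaging step that we use appears in a general form in Salem, Tate and Eidenbenz [9, Corollary 7]. Bhangale et al. [3] give algorithms for simultaneous MAX-CUT, measured against the best common cut instead of the separate optima.

Section 2 records two elementary facts. Sections 3 and 4 treat symmetric and asymmetric criteria, Sect. 5 notes the algorithmic consequences, and Sect. 6 concludes.

## 2 Preliminaries

### 2.1 A Fact for the Existence Analysis

**Lemma 2.1** *If $f$ is symmetric and submodular, then for all $B,C\subseteq X$,*

$$f(B)+f(C)\ge f(B\Delta C)+f(\emptyset).$$

*Proof* The sets $B\cup C$ and $\overline{B\cap C}$ have intersection $B\Delta C$ and union $X$. Hence

$$f(B)+f(C)\ge f(B\cup C)+f(B\cap C)=f(B\cup C)+f(\overline{B\cap C})\ge f(B\Delta C)+f(X),$$

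and $f(X)=f(\emptyset)$. □

### 2.2 A Fact for the Non-existence Analysis

The *cut function* of a digraph on $X$ counts the arcs $(x,y)$ with $x\in S$ and $y\notin S$. It is nonnegative and submodular. Indeed, it suffices to consider one arc $(x,y)$ on the ground set $\{x,y\}$, where the only nontrivial inequality reads $1+0\ge0+0$.

The cut function of an undirected graph counts the edges with exactly one end in $S$. It is symmetric, and it is submodular because an edge acts as two opposite arcs.

**Fact 2.2** *In the complete graph or complete digraph on $n$ vertices, a set $S$ has cut value $|S|(n-|S|)\le\lfloor n^2/4\rfloor$.*

## 3 Symmetric Submodular Functions

Throughout, $A_j$ denotes a maximizer of $f_j$. The main theorem is proved in Sect. 3.2, which does not depend on Sect. 3.1.

### 3.1 Existence and Non-existence of Deterministic Solutions

**Theorem 3.1** *Any two nonnegative symmetric submodular functions admit a $\frac12$-deterministic solution, and no larger ratio can be guaranteed.*

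*Proof* Consider the list $A_1,\ A_2,\ A_1\Delta A_2$. Lemma 2.1 gives $f_1(A_2)+f_1(A_1\Delta A_2)\ge f_1(A_1)=\mathrm{OPT}_1$. So $f_1$ is below half its optimum on at most one entry of the list. The same holds for $f_2$, and therefore some entry serves both criteria.

Now take a triangle with edges $a,b,c$, and let $f_1,f_2$ be the cut functions of $\{a,c\}$ and $\{b,c\}$. Both optima equal 2. A ratio above $\frac12$ would require cutting all three edges, which is impossible. □

**Example 3.2** For $k\ge3$, give each criterion a single edge of a triangle, using all three edges. Every optimum is 1, but every cut misses an edge. Hence there is no $\alpha$-deterministic solution with $\alpha>0$.

### 3.2 Existence and Non-existence of Randomized Solutions

**Theorem 3.3** *For every $k\ge1$, any $k$ nonnegative symmetric submodular functions admit a $\rho_k$-randomized solution.*

*Proof* For $I\subseteq[k]$, let $A_I$ be the symmetric difference of the sets $A_i$ with $i\in I$, so that $A_\emptyset=\emptyset$. Fix $j$. Since $A_I\,\Delta\,A_{I\Delta\{j\}}=A_j$, Lemma 2.1 gives

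$$f_j(A_I)+f_j(A_{I\Delta\{j\}})\ge f_j(A_j)+f_j(\emptyset).$$

Sum over all $2^k$ sets $I$. The left side becomes $2\sum_I f_j(A_I)$. Halving and subtracting $f_j(\emptyset)$, we get

$$\sum_{I\ne\emptyset}f_j(A_I)\ \ge\ 2^{k-1}f_j(A_j)+(2^{k-1}-1)f_j(\emptyset)\ \ge\ 2^{k-1}f_j(A_j).\tag{3.1}$$

So $T=A_I$, with $I$ uniform among the $2^k-1$ nonempty subsets of $[k]$, is a $\rho_k$-randomized solution. □

**Theorem 3.4** *For every $k\ge1$, there are $k$ unweighted graphs on a common vertex set whose cut functions admit no $\alpha$-randomized solution with $\alpha>\rho_k$.*

*Proof* Let $X=\{0,1\}^k$ and $n=2^k$. Partition the edges of the complete graph on $X$ into $E_1,\dots,E_k$, placing $xy$ in $E_j$ when $j$ is the first coordinate in which $x$ and $y$ differ. Let $f_j$ be the cut function of $E_j$. The set $\{x:x_j=1\}$ cuts every edge of $E_j$, so $\mathrm{OPT}_j=|E_j|$. Any $\alpha$-randomized solution $T$ therefore satisfies

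$$\alpha\binom n2=\alpha\sum_{j=1}^k\mathrm{OPT}_j\le\mathbf E\Big[\sum_{j=1}^k f_j(T)\Big]=\mathbf E\big[\,|T|\,(n-|T|)\,\big]\le\frac{n^2}{4}.$$

Hence $\alpha\le\dfrac{n}{2(n-1)}=\rho_k$. □

#### 3.2.1 Remarks on the Proof of Theorem 3.4

In [5], the unit weight of an edge is divided equally among all the coordinates in which its ends differ. That instance is the average of ours over the $k!$ orders of the coordinates. Its criteria have equal optima, and most of the original proof is spent evaluating the cut that attains this common value.

Equal optima are unnecessary, because adding the $k$ guarantees involves only the sum of the optima. If each criterion has a cut containing all its edges, that sum is the total edge weight.

#### 3.2.2 An Illustration for $k=3$

The class $E_1$ is a $K_{4,4}$, the class $E_2$ consists of two 4-cycles, and $E_3$ is a perfect matching. Their maximum cuts have 16, 8 and 4 edges. An $\alpha$-randomized solution must therefore cut at least $28\alpha$ edges of $K_8$ on average. No cut of $K_8$ has more than 16 edges, so $\alpha\le\frac47$.

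## 4 Asymmetric Submodular Functions

We now drop the assumption of symmetry.

### 4.1 Non-existence of Deterministic Solutions

**Example 4.1** For $k\ge2$, give each criterion one of two opposite arcs, using both arcs. Every optimum is 1, and no directed cut contains both arcs. Hence there is no $\alpha$-deterministic solution with $\alpha>0$.

### 4.2 Existence and Non-existence of Randomized Solutions

The existence bound of [5] follows from Theorem 3.3 by the standard symmetrization (see, e.g., [4, Sect. 2.1]).

**Theorem 4.2** *Any $k$ nonnegative submodular functions admit a $\max\{1/k,\ \rho_k/2\}$-randomized solution.*

*Proof* A uniform choice among $A_1,\dots,A_k$ gives the ratio $1/k$. For the other ratio, put $g_j(S)=\frac12\big(f_j(S)+f_j(\overline S)\big)$. This function is nonnegative, symmetric and submodular, and its maximum is at least $\mathrm{OPT}_j/2$. Apply Theorem 3.3 to $g_1,\dots,g_k$ to obtain $T$, and output $T$ or $\overline T$ according to an independent fair coin. The expected value of $f_j$ is then $\mathbf E[g_j(T)]\ge\rho_k\,\mathrm{OPT}_j/2$. □

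**Theorem 4.3** *Let $k\ge2$ and $m=\binom{k}{\lfloor k/2\rfloor}$. There are $k$ unweighted digraphs on a common vertex set whose cut functions admit no $\alpha$-randomized solution with*

$$\alpha>\frac{\lfloor m^2/4\rfloor}{m(m-1)}.$$

*Proof* Let $X$ consist of the $m$ subsets of $[k]$ of size $\lfloor k/2\rfloor$. For distinct $x,y\in X$, the set $x\setminus y$ is nonempty. Place the arc $(x,y)$ in $E_j$ for $j=\min(x\setminus y)$. Every arc of $E_j$ leaves $\{x:j\in x\}$, so the $k$ optima add up to $m(m-1)$. Adding the $k$ guarantees and using Fact 2.2 gives $\alpha\,m(m-1)\le\lfloor m^2/4\rfloor$. □

The bounds of Theorems 4.2 and 4.3 both equal $\frac12$ for $k=2$ and $\frac13$ for $k=3$, which recovers the two tight cases in [5, Example 4.2]. Both bounds tend to $\frac14$ as $k\to\infty$.

## 5 Algorithmic Corollaries

Inequality (3.1) holds for arbitrary sets $A_1,\dots,A_k$. The first half of the proof of Theorem 3.1 does too, with $f_j(A_j)$ in place of $\mathrm{OPT}_j$. This gives the reduction to single-criterion approximation used in [5, Sect. 5].

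**Corollary 5.1** *Let $f_1,\dots,f_k$ be nonnegative, symmetric and submodular, let $\gamma\in[0,1]$, and suppose that $f_j(A_j)\ge\gamma\,\mathrm{OPT}_j$ for every $j$. Then $A_I$, for a uniformly random nonempty $I\subseteq[k]$, is a $\gamma\rho_k$-randomized solution. If $k=2$, then one of $A_1$, $A_2$ and $A_1\Delta A_2$ is a $\gamma/2$-deterministic solution.*

Given the sets $A_j$, the random set can be sampled in expected time $O(k|X|)$ without evaluating any criterion.

## 6 Concluding Remarks

The tight ratio $\rho_k$ is the fraction of the edges of $K_{2^k}$ that lie in a maximum cut. It cannot be exceeded because this graph splits into $k$ bipartite graphs. It is attained because nonnegative symmetric submodular functions satisfy a triangle inequality for symmetric differences.

We do not determine the exact asymmetric ratio for $k\ge4$, a question left open in [5]. Nor do we reprove the computer-assisted value $185/674$ reported there for four directed cut functions. It lies strictly between the bounds $4/15$ and $3/10$ of Sect. 4.
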